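# The Exact Worst-Case Convergence Rate of a Discrete-Time Attitude Observer on SO(3) for Vision and GPS Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact worst-case convergence rate and the exact domain of attraction of the single-direction attitude observer of Khosravian, Chin, Reid and Mahony. The hypotheses are theirs: noise-free measurements, a constant scalar gain $l\in(0,2)$, and excitation of level $\beta$ on every window of $T+1$ samples. We prove that the slowest exponential rate is attained when the vehicle follows a uniform helix, possibly degenerating to a circle. The worst-case convergence factor is therefore the largest real root of an explicit cubic, maximized over two parameters. The nonlinear error converges at least this fast from every initial error other than a half turn, and half turns never converge. For $\beta\le1/2$ and $l\ge\min\{1,11/(T+1)\}$, the factor has a closed form. When $\beta$ is below its largest possible value, we also find the unique gain with the best worst-case rate.

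## I. Introduction

One direction measurement fixes only two of the three degrees of freedom of an attitude. The third can be recovered if the direction changes over time. This situation arises when monocular visual odometry is combined with GPS, since both sensors measure the direction of travel, each in its own frame. Khosravian, Chin, Reid and Mahony [1], building on [2], designed a discrete-time observer for this problem. Under persistency of excitation they proved local exponential stability and bounded the rate. Two questions remain after their theorem: which initial errors converge, and what rate the excitation condition really guarantees.

Convergence from large errors is well understood for related observers. Continuous-time complementary filters are almost globally stable with time-varying references [3], and recent work treats scalar measurements [4]. For constant references, Berkane and Tayebi [5] showed that the Rodrigues vector of the error obeys a linear equation. Observers with additional states achieve global convergence outside SO(3) [6], dispense with persistent excitation [7], or handle intermittent measurements [8]. These results do not cover the recursion of [1], whose corrections are rotations through finite angles.

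Less is known about sharp rates. The closest result is that of Chitour, Mason and Prandi [9], who determine the worst decay rate of persistently excited continuous-time gradient flows up to multiplicative constants in each dimension. In discrete time, a planar version of the linearized error equation of [1] appears in bearing-only localization, where the recent analysis [10] also gives a one-sided Lyapunov bound. Feshchenko [11] studies the largest norm of one product of orthogonal projections under a bound on their sum, which corresponds to unit gain and a single window. We know of no earlier determination of the exact rate when all overlapping windows are constrained.

In this paper we answer both questions for all parameters allowed in [1, Theorem 1], that is, for noise-free data, a constant scalar gain in $(0,2)$, and any window length and feasible excitation level. The main step converts the optimization over all motions into a Toeplitz moment problem and shows that a helix solves it. The resulting rate is always strictly better than the rate in [1]. For a fixed gain, long windows and weak excitation, the ratio of the two rates tends to twelve.

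Several tools come from elsewhere. The use of the Rodrigues vector follows [5]. Exponentially weighted frequency-domain inequalities are familiar from the theory of integral quadratic constraints [12]. The location of the zeros associated with extreme eigenvectors of Toeplitz matrices is classical [13], [14].

Section II states the problem. Section III solves its linearized version, and Section IV relates the nonlinear error to it. Section V contains the main result (Theorem 1), explicit rates (Theorem 2) and the optimal gain (Theorem 3). Examples and conclusions follow in Sections VI and VII.

## II. Problem formulation

Let $R_k\in\mathrm{SO}(3)$ be the camera attitude and $U_k\in\mathrm{SO}(3)$ the relative rotation supplied by visual odometry. Let the unit vectors $p_k$ and $p_k^C$ be the direction of travel in the inertial frame and in the camera frame. Then

$$R_{k+1}=R_kU_k,\qquad p_k^C=R_k^\top p_k. \tag{1}$$

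With a scalar gain $l$, the observer of [1] is

$$\hat R_{k+1}=\exp\big(l\,((\hat R_kp_k^C)\times p_k)_\times\big)\hat R_kU_k, \tag{2}$$

where $a_\times b=a\times b$. The error $E_k=\hat R_kR_k^\top$ satisfies

$$E_{k+1}=\exp\big(l\,((E_kp_k)\times p_k)_\times\big)E_k. \tag{3}$$

We write $\theta_k\in[0,\pi]$ for the rotation angle of $E_k$, and put $P_k=I_3-p_kp_k^\top$.

**Assumption 1 (Persistency of excitation).** There are an integer $T\ge1$ and a constant $\beta>0$ with

$$\frac1{T+1}\sum_{i=k}^{k+T}P_i\succeq\beta I_3\qquad\text{for all }k\ge0. \tag{4}$$

Throughout the paper $0<l<2$, and

$$N=T+1,\qquad q=1-l,\qquad \Lambda=N(1-\beta).$$

Condition (4) says that the matrix $[p_k\ \cdots\ p_{k+T}]$ has squared operator norm at most $\Lambda$. Equivalently,

$$\Big\|\sum_{i=0}^Th_ip_{k+i}\Big\|^2\le\Lambda\|h\|^2\qquad\text{for all }h\in\mathbb R^N. \tag{5}$$

This forces $\Lambda\ge1$ and $3\Lambda\ge N$. Hence $\beta\le\bar\beta:=\min\{2/3,\,1-1/N\}$.

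Theorem 1 of [1] gives convergence in an unspecified neighborhood of $I_3$ with the factor

$$\alpha=\Big(1-\frac{\beta Nl(2-l)}{2+l^2NT}\Big)^{1/(2N)}. \tag{6}$$

That bound must be read up to a constant prefactor, because $E_1=E_0$ whenever $E_0$ is a rotation about $p_0$.

Our aim is to replace $\alpha$ by the smallest possible factor and the neighborhood by the largest possible set. There are three difficulties.

- The windows in (4) overlap, so worst cases for separate windows cannot simply be concatenated.
- The matrices $P_k$ do not commute, and the motion need not be periodic or slow.
- A perturbation argument based only on the smallness of the nonlinear terms loses part of the rate.

## III. Worst-case convergence as a moment problem

The linearization of (3) at the identity is

$$x_{k+1}=(I_3-lP_k)x_k=(qI_3+lp_kp_k^\top)x_k. \tag{7}$$

We denote its transition matrix from time $j$ to time $k$ by $\Phi(k,j)$.

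For $(w,\omega)\in[0,1]\times[0,\pi]$, consider the directions of travel along a uniform helix,

$$p_k=\big(\sqrt w\cos k\omega,\ \sqrt w\sin k\omega,\ \sqrt{1-w}\big)^\top=Q^kp_0. \tag{8}$$

Here $Q$ is the rotation by $\omega$ about the third axis, and $w=1$ gives a circle. Put

$$d_j(\omega)=\frac1N\sum_{i=0}^T\cos\big(j\omega(i-T/2)\big)=\frac{\sin(jN\omega/2)}{N\sin(j\omega/2)}.$$

The average of $p_ip_i^\top$ over any window is orthogonally similar to

$$W=\begin{pmatrix}w(1+d_2)/2&0&\sqrt{w(1-w)}\,d_1\\0&w(1-d_2)/2&0\\ \sqrt{w(1-w)}\,d_1&0&1-w\end{pmatrix}. \tag{9}$$

Thus (8) satisfies (4) exactly when $(w,\omega)$ belongs to the compact set

$$\mathcal H=\{(w,\omega):W\preceq(1-\beta)I_3\}.$$

This set contains $(2/3,\,2\pi/\max\{N,3\})$. Indeed, that helix has $W=I_3/3$ if $N\ge3$, and its consecutive directions are orthogonal if $N=2$. Also $w(1-\cos\omega)>0$ on $\mathcal H$, since constant directions violate (4).

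Define the cubic

$$\chi_{w,\omega}(\rho)=(\rho-1)(\rho^2-2q\rho\cos\omega+q^2)+lw(1-\cos\omega)\,\rho(\rho+q) \tag{10}$$

and the number

$$\boxed{\ \rho_*=\rho_*(l,T,\beta)=\max\{\rho\in\mathbb R:\ \chi_{w,\omega}(\rho)=0\text{ for some }(w,\omega)\in\mathcal H\}.\ } \tag{11}$$

On $\mathcal H$ we have $\chi(0)\le0$ and $\chi>0$ on $[1,\infty)$. By compactness the maximum exists, and $0\le\rho_*<1$. Moreover,

$$\chi(q)=-2lq^2(1-w)(1-\cos\omega),\qquad \chi(-q)=-2q^2(1+q)(1+\cos\omega).$$

Evaluating these at the helix just exhibited shows that $\rho_*>|q|$ whenever $q\ne0$.

For $\rho>|q|$ and $t\in[-1,1]$, put

$$m(t)=\rho^2-2q\rho t+q^2>0,\qquad \psi(t)=\frac{l(\rho t-q)}{m(t)}=l\sum_{j\ge1}\frac{q^{j-1}}{\rho^j}C_j(t), \tag{12}$$

where $C_j(\cos\omega)=\cos j\omega$ defines the Chebyshev polynomials. Both expressions for $\psi(\cos\omega)$ equal $\operatorname{Re}\,[l/(\rho e^{\mathrm i\omega}-q)]$. The function $\psi$ is strictly increasing, since $\psi'=l\rho(\rho^2-q^2)/m^2$. It is concave when $q\le0$.

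Along (8), the vector $Q^{-k}x_k$ evolves by the constant matrix $A=Q^\top(I_3-lP_0)$. The determinant formula for a rank-one perturbation gives

$$\det(\rho I_3-A)=(\rho-q)\,m(\cos\omega)\big[1-(1-w)\psi(1)-w\psi(\cos\omega)\big]=\chi_{w,\omega}(\rho). \tag{13}$$

In particular, $\rho_*$ is an eigenvalue of $A$ for a helix attaining (11).

To compare helices with arbitrary motions, associate with each probability measure $\mu$ on $[-1,1]$ the Toeplitz matrix

$$\Gamma(\mu)=\Big[\int C_{|i-j|}\,d\mu\Big]_{i,j=0}^T.$$

The set $\mathcal M=\{\mu:\Gamma(\mu)\preceq\Lambda I_N\}$ is convex and weakly compact. For $\rho>|q|$ define

$$\Psi(q,\rho)=\max_{\mu\in\mathcal M}\int\psi\,d\mu. \tag{14}$$

We call a measure of the form $(1-w)\delta_1+w\delta_{\cos\omega}$ *helical*. Its Toeplitz matrix is the Gram matrix of a window of (8). By (5), it lies in $\mathcal M$ exactly when $(w,\omega)\in\mathcal H$.

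**Lemma 1.** The maximum in (14) is attained by a helical measure. If $\beta<\bar\beta$, every maximizer is helical, except possibly when $q=0$ and $N\le3$. In that case every maximizer has the same first two moments as a helical maximizer.

*Proof.* It suffices to treat $\beta<\bar\beta$. For $\beta=\bar\beta$, take helical maximizers for levels $\beta_n\uparrow\beta$. Their values are at least the maximum for $\beta$, and a subsequence of their parameters converges to a point of $\mathcal H$.

Let $\mu$ be a maximizer. Note that $\mu\ne\delta_1$, because $\delta_1\notin\mathcal M$. If $q=0$ and $N\le3$, the objective and the constraint involve only the first two moments. With $s_j=\int(1-t)^jd\mu$, the choice $w=s_1^2/s_2\le1$ and $1-\cos\omega=s_2/s_1\le2$ matches these moments. We exclude this case from now on.

*Step 1: a multiplier.* Since $\beta<\bar\beta$, we have $\Lambda>1$. The arcsine measure has $\Gamma=I_N$, so it is strictly feasible. The Lagrange multiplier theorem for convex problems [15, Sec. 8.3] then gives a real matrix $H\succeq0$ with $H(\Lambda I_N-\Gamma(\mu))=0$ such that $\mu$ maximizes $\int(\psi-g)\,d\mu$ over all probability measures, where

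$$g(t)=\sum_{i,j}H_{ij}C_{|i-j|}(t).$$

Hence, for some constant $\lambda$,

$$g\ge\psi-\lambda\ \text{ on }[-1,1],\qquad\text{with equality on }\operatorname{supp}\mu. \tag{15}$$

We have $H\neq0$, since otherwise (15) would force $\mu=\delta_1$.

*Step 2: all roots of $g$ are real.* Let $d\ge1$ be the dimension of the kernel of $\Lambda I_N-\Gamma(\mu)$. The matrix $\Gamma(\mu)$ is positive semidefinite with trace $N$, so $d\Lambda\le N$. Since $\beta<\bar\beta$, this gives $d\le2$ and $n:=N-d\ge1$.

We use Carathéodory's theorem [13, Ch. 4]: a positive semidefinite $N\times N$ Toeplitz matrix of rank $n<N$ is, in a unique way, a positive combination of $n$ matrices $v(\sigma_j)v(\sigma_j)^*$, where $v(\sigma)=(1,\sigma,\dots,\sigma^T)^\top$ and the $\sigma_j$ are distinct points of the unit circle.

Apply this to the real matrix $\Lambda I_N-\Gamma(\mu)$. By uniqueness, the set of the $\sigma_j$ is closed under conjugation, so $D(\sigma)=\prod_j(\sigma-\sigma_j)$ is a real polynomial. Write $H=\sum_rh_rh_r^\top$ with real kernel vectors $h_r$. Each polynomial $h_r^\top v(\sigma)$ vanishes at all the $\sigma_j$. It therefore equals $D(\sigma)u_r(\sigma)$, with $u_r$ real of degree at most $d-1\le1$. Thus

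$$g(\cos\omega)=|D(e^{\mathrm i\omega})|^2\sum_r|u_r(e^{\mathrm i\omega})|^2\ge0.$$

In the variable $t=\cos\omega$, a conjugate pair of roots of $D$ contributes the factor $4(t-\operatorname{Re}\sigma_j)^2$, and a root $\pm1$ contributes $2(1\mp t)$. The sum over $r$ is a nonzero real polynomial in $t$ of degree at most one. So $g$ has only real roots, has degree at least $n$, and has a root $t_0\in[-1,1]$.

*Step 3: at most one support point lies below $1$.* Put $G=mg$ and $L=m(\psi-\lambda)$. The function $L$ is affine. The polynomial $G$ has only real roots, and its degree is at least two because $q\ne0$ or $n\ge N-2\ge2$. By (15), $G\ge L$ on $[-1,1]$, with equality on the support of $\mu$.

Suppose the support contains points $t_1<t_2<1$. For $t\in(t_1,1]$,

$$g(t)\ge\psi(t)-\lambda>\psi(t_1)-\lambda=g(t_1)\ge0.$$

Hence $G>0$ on $(t_1,1]$ and $t_0\le t_1$. Since $L(t_0)\le0<L(t_2)$, the slope $L'$ is positive. The two contact conditions give $G'(t_1)\ge L'$ and $G'(t_2)=L'$.

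A nonconstant polynomial with only real roots is strictly log-concave on any interval where it is positive. So $G'/G$ decreases on $(t_1,t_2]$, and therefore $G'>0$ on $[t_1,t_2]$. By Rolle's theorem $G'$ also has only real roots, so it too is strictly log-concave there. It follows that $G'>L'$ on $(t_1,t_2)$. This contradicts $G=L$ at both $t_1$ and $t_2$. Hence $\mu$ is helical. ∎

The next lemma shows that (14) controls every motion. It allows $\Psi=1$, so no part of the rate is lost.

**Lemma 2.** Suppose that Assumption 1 holds, $\rho>|q|$ and $\Psi(q,\rho)\le1$. Then

$$\|\Phi(k,j)\|\le M\rho^{k-j}\quad(k\ge j\ge0),\qquad M:=1+\frac{2l\rho}{(\rho-|q|)^2}. \tag{16}$$

*Proof.* Assumption 1 is preserved by forward shifts of time, so take $j=0$. Fix a finite horizon and put $a=q/\rho$. Let $V$ be the strictly lower triangular matrix with entries

$$V_{ki}=\frac l\rho\,a^{k-1-i}p_k^\top p_i\qquad(k>i\ge0).$$

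We first show that $f^\top Vf\le1$ for every real unit vector $f$. Put $\eta_k=f_kp_k$, extended by zero to all integers $k$. Let $\mu$ be the image under $\omega\mapsto\cos\omega$ of the probability measure $\|\sum_k\eta_ke^{\mathrm ik\omega}\|^2d\omega/2\pi$ on $[-\pi,\pi]$. Then $\int C_n\,d\mu=\sum_k\eta_{k+n}^\top\eta_k$. By (5), for every $h\in\mathbb R^N$,

$$h^\top\Gamma(\mu)h=\sum_{k\in\mathbb Z}\Big\|\sum_{i=0}^Th_i\eta_{k+i}\Big\|^2\le\Lambda\sum_{k\in\mathbb Z}\sum_{i=0}^Th_i^2f_{k+i}^2=\Lambda\|h\|^2.$$

For $k<0$, the nonzero terms lie in the window $[0,T]$, so (5) applies to them as well. Thus $\mu\in\mathcal M$, and (12) gives $f^\top Vf=\int\psi\,d\mu\le1$.

The matrix $B=(I-V)^{-1}$ is lower triangular with unit diagonal, and

$$B+B^\top=B(2I-V-V^\top)B^\top\succeq0.$$

All diagonal entries of $B+B^\top$ equal $2$. Its $2\times2$ principal minors therefore give $|B_{ki}|\le2$.

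For a solution of (7), put $y_k=\rho^{-k}p_k^\top x_k$. Variation of constants gives

$$\rho^{-k}x_k=a^kx_0+\frac l\rho\sum_{i<k}a^{k-1-i}y_ip_i. \tag{17}$$

Multiplying by $p_k^\top$ shows that $((I-V)y)_k=a^kp_k^\top x_0$. Hence $|y_k|\le2\|x_0\|/(1-|a|)$. Substituting this into (17) proves (16). ∎

Together, the two lemmas give

$$\operatorname{sign}\big(\Psi(q,\rho)-1\big)=\operatorname{sign}(\rho_*-\rho)\qquad(\rho>|q|). \tag{18}$$

Indeed, if $\rho>\rho_*$ then $\chi_{w,\omega}(\rho)>0$ on $\mathcal H$, so (13) and Lemma 1 give $\Psi<1$. If $\rho=\rho_*$, the minimum of $\chi_{w,\omega}(\rho)$ over $\mathcal H$ is zero, so $\Psi=1$. If $\rho<\rho_*$, then (16) fails for a helix attaining (11), so $\Psi>1$.

## IV. Error dynamics on SO(3)

For $\theta_k<\pi$, let $z_k$ be the Rodrigues vector of $E_k$. It points along the rotation axis and has length $\tan(\theta_k/2)$. In these coordinates, (3) is exactly (7) with a summable change of gain.

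**Lemma 3.** Let $(p_k)$ be any sequence of unit vectors. If $\theta_0=\pi$, then $\theta_k=\pi$ for all $k$. If $\theta_0<\pi$, then $\theta_k$ is nonincreasing and

$$z_{k+1}=(I_3-l_kP_k)z_k, \tag{19}$$

where $0<l_k\le l$ and

$$\sum_{k\ge0}(l-l_k)\le\frac{2l}{2-l}\log\frac1{\cos(\theta_0/2)}. \tag{20}$$

*Proof.* Fix $k$ and write $p=p_k$. Factor the error as

$$E_k=\exp(2x\,u_\times)\exp(2y\,p_\times),$$

where $2x\in[0,\pi]$ is the angle between $p$ and $E_kp$, the unit vector $u$ is orthogonal to $p$, and $|y|\le\pi/2$. A unit quaternion of $E_k$ is

$$\big(\cos x\cos y,\ \ \cos x\sin y\;p+\sin x\,(\cos y\;u+\sin y\;u\times p)\big).$$

In particular, $\cos(\theta_k/2)=\cos x\cos y$.

Since $(E_kp)\times p=-\sin(2x)\,u$, the update (3) keeps $u$ and $y$ and replaces $x$ by

$$x'=x-\varepsilon,\qquad\varepsilon=l\sin x\cos x.$$

As $0\le\varepsilon\le2x$, we have $|x'|\le x$, and so $\theta_{k+1}\le\theta_k$. If $\theta_k=\pi$, then either $\cos y=0$, or $\cos x=0$ and $\varepsilon=0$. In both cases $\theta_{k+1}=\pi$.

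If $\theta_k<\pi$, then $z_k=\tan y\;p+\tan x\,(u+\tan y\;u\times p)$. Only the component orthogonal to $p$ changes. This proves (19) with

$$l_k=1-\frac{\tan x'}{\tan x}=l\,\frac{\sin\varepsilon}{\varepsilon}\,e^{-\Delta_k},\qquad \Delta_k:=\log\frac{\cos x'}{\cos x}=\log\frac{\cos(\theta_{k+1}/2)}{\cos(\theta_k/2)}\ge0, \tag{21}$$

where we set $l_k=l$ if $x=0$. Appendix A shows that $l-l_k\le2l\Delta_k/(2-l)$. The sum of the $\Delta_k$ telescopes, which gives (20). ∎

## V. Stability analysis

We can now give the domain of attraction and the worst-case rate of the nonlinear observer.

**Theorem 1.** Let the observer (2) be applied to the system (1), with $0<l<2$ and under Assumption 1. Let $\rho_*<1$ be defined by (11).

(i) The error $E_k$ converges to $I_3$ if and only if $\theta_0<\pi$. In that case, for every positive $\rho\ge\rho_*$ and every $k\ge0$,

$$\tan\frac{\theta_k}2\le\frac{M}{\cos^{\nu}(\theta_0/2)}\;\rho^k\tan\frac{\theta_0}2, \tag{22}$$

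where $M$ is given by (16) and $\nu=2lM/((2-l)\rho)$.

(ii) The factor $\rho_*$ cannot be lowered, even locally. There are a helix satisfying (4) with the given $T$ and $\beta$, and an axis, such that every sufficiently small initial error about that axis satisfies

$$\tan\frac{\theta_k}2\ge\frac12\,\rho_*^k\tan\frac{\theta_0}2\qquad\text{for all }k\ge1.$$

*Proof of Theorem 1.* Lemma 3 settles the case $\theta_0=\pi$. Let $\theta_0<\pi$. Any positive $\rho\ge\rho_*$ exceeds $|q|$, so (18) and Lemma 2 give (16). By (19),

$$z_k=\Phi(k,0)z_0+\sum_{j<k}(l-l_j)\,\Phi(k,j+1)P_jz_j.$$

The numbers $e_k=\rho^{-k}\|z_k\|$ therefore satisfy

$$e_k\le Me_0+\frac M\rho\sum_{j<k}(l-l_j)e_j.$$

The discrete Gronwall inequality gives $e_k\le Me_0\exp\big(M\rho^{-1}\sum_j(l-l_j)\big)$. With (20), this is (22). Choosing $\rho<1$ proves convergence.

Part (ii) is trivial if $\rho_*=0$. Otherwise take $\rho=\rho_*$, a helix attaining (11), and a real unit vector $v$ with $v^\top A=\rho v^\top$. Choose $z_0=\tan(\theta_0/2)\,v$. The vectors $\xi_k=Q^{-k}z_k$ satisfy

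$$\xi_{k+1}=A\xi_k+(l-l_k)Q^\top P_0\xi_k.$$

Multiplying by $\rho^{-k-1}v^\top$ and summing, we obtain

$$e_k\ge\rho^{-k}v^\top\xi_k\ge e_0-\frac1\rho\sum_{j<k}(l-l_j)e_j.$$

By (20) and (22), the last sum is $O(\theta_0^2)\,e_0$, uniformly in $k$. Hence $e_k\ge e_0/2$ for small $\theta_0$. ∎

The maximization in (11) can often be carried out explicitly. It also yields the best rate bound that is linear in $\beta$.

**Theorem 2.** Let $0<l<2$, $T\ge1$ and $0<\beta\le\bar\beta$.

(i) Suppose that $\beta\le1/2$ and $l\ge\min\{1,11/N\}$. Let $\omega_0$ be the unique solution in $(0,\pi/N]$ of $\sin N\omega_0=(1-2\beta)N\sin\omega_0$. Then the circle $(1,\omega_0)$ attains (11), and

$$\rho_*=\frac{(2-l)\cos\omega_0+\sqrt{(2-l)^2\cos^2\omega_0-4(1-l)}}2. \tag{23}$$

(ii) With $s=2-2\cos\omega$, put

$$\kappa=\frac{l(2-l)}2\inf_{0<\omega<\pi}\frac{s}{(l^2+qs)\,(1-d_1(\omega)^2)}. \tag{24}$$

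Then $\rho_*\le e^{-\kappa\beta}<\alpha$. The constant $\kappa$ is the best possible, since $-\beta^{-1}\log\rho_*\to\kappa$ as $\beta\downarrow0$.

The proof is in Appendices B and C. For $l\ge\min\{1,11/N\}$, expanding (23) at $\beta=0$ gives $\kappa=6(2-l)/(l(N^2-1))$. In that range,

$$\lim_{\beta\downarrow0}\frac{\log\rho_*}{\log\alpha}=\frac{12\,(2+l^2NT)}{l^2(N^2-1)},$$

which tends to $12$ as $N\to\infty$ with $l$ fixed.

It is suggested in [1] that the gain be tuned by optimizing (6). The next theorem solves the corresponding problem for the true worst-case rate.

**Theorem 3.** Let $T\ge1$ and $0<\beta<\bar\beta$. The minimum

$$\zeta_o=\min\Big\{\frac{w\tan(\omega/2)}{2\sqrt{1-w}}:\ (w,\omega)\in\mathcal H,\ w<1,\ \omega<\pi\Big\}$$

exists and lies in $(0,1)$. The function $l\mapsto\rho_*(l,T,\beta)$ has a unique minimizer $l_o$ in $(0,2)$. Its minimum value $\rho_o$ and its minimizer are

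$$\rho_o=\frac{1-\zeta_o}{1+\zeta_o},\qquad l_o=1-\frac{b\,\rho_o(1-\rho_o)}{2(1-c\rho_o)}, \tag{25}$$

where $c=1-w(1-\cos\omega)$ and $b=1+2\cos\omega-c$ are evaluated at any pair attaining $\zeta_o$.

*Proof of Theorem 3.* Substitute $l=1-q$ in (10) and complete the square in $q$. For $0<\rho<1$,

$$\begin{aligned}\chi_{w,\omega}(\rho)&=-(1-c\rho)q^2+b\rho(1-\rho)q+\rho^2(\rho-c)\\&=-(1-c\rho)(q-\hat q)^2+\frac{\rho^2\mathcal D}{4(1-c\rho)},\end{aligned} \tag{26}$$

where

$$\hat q=\frac{b\rho(1-\rho)}{2(1-c\rho)},\qquad \mathcal D=w^2(1-\cos\omega)^2(1+\rho)^2-4(1-w)(1-\rho)^2\sin^2\omega.$$

Let $\zeta(w,\omega)$ be the function minimized in the statement. On $\mathcal H$, we have $\mathcal D=0$ exactly when $w<1$, $\omega<\pi$ and $\zeta=(1-\rho)/(1+\rho)$. So for any helix in $\mathcal H$ with $\zeta<1$, the cubic is nonpositive at $\rho=(1-\zeta)/(1+\zeta)$. Consequently,

$$\rho_*\ge\frac{1-\zeta}{1+\zeta}\quad\text{for every gain, with strict inequality unless }q=\hat q. \tag{27}$$

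It remains to find a gain and a helix for which equality holds.

We first note that $\rho_*>|q|$ also at $q=0$. A mixture of the arcsine measure with a small multiple of $\delta_1$ lies in $\mathcal M$ and has positive mean. Thus $\Psi(0,\rho)>1$ for small $\rho$, and (18) gives $\rho_*>0$.

Since $\Psi$ is continuous, (18) now shows that $\rho_*$ is continuous in $q\in(-1,1)$. It is less than $1$ and tends to $1$ at both endpoints. It therefore attains its minimum $\rho_o\in(0,1)$ at some $q_o$. By (18), the function $q\mapsto\Psi(q,\rho_o)$ has a local minimum at $q_o$, with value $1$.

By Danskin's theorem [16], the right and left derivatives of this function are the maximum and the minimum of $\int\partial_q\psi\,d\mu$ over the maximizers in (14). The first is nonnegative and the second is nonpositive. The maximizers form a convex set, so one of them satisfies

$$\int\psi\,d\mu=1,\qquad\int\partial_q\psi\,d\mu=0.$$

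By Lemma 1 we may take it helical. This includes the exceptional case of that lemma, since $\psi$ and $\partial_q\psi$ are polynomials of degree at most two when $q=0$.

For this helix, (13) gives $\chi=\partial_q\chi=0$ at $(q_o,\rho_o)$. By (26), $\mathcal D=0$, so equality holds in (27). Applying (27) to the other helices shows that this one minimizes $\zeta$. The strictness in (27) gives uniqueness and the formula for $l_o$. ∎

## VI. Numerical examples

The values in this section are evaluations of the formulas above.

The circular trajectory simulated in [1] turns by $\pi/250$ per sample. It satisfies (4) with $T=249$ and $\beta=1/2$. By Theorem 2(i), it is a worst-case motion for these parameters at every gain $l\in[0.044,2)$.

| Gain $l$ | Rate $-\log\alpha$ from [1] | Exact rate $-\log\rho_*$ | Ratio |
|---|---|---|---|
| $0.1$ | $7.75\times10^{-5}$ | $1.52\times10^{-3}$ | $19.6$ |
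| $1$ | $4.02\times10^{-6}$ | $7.90\times10^{-5}$ | $19.6$ |

For $T=1$ and $\beta<1/2$, membership in $\mathcal H$ means $|c|\le1-2\beta$. The minimum in Theorem 3 is attained at $w=2\beta/(1+\beta)$ and $\cos\omega=-\beta$. This gives $l_o=1$ and $\rho_o=1-2\beta$. At the same gain, (6) gives $\alpha=(1-\beta/2)^{1/4}$.

## VII. Conclusion

For noise-free, persistently exciting data and a constant scalar gain in $(0,2)$, the observer of [1] converges exactly when its initial error is not a half turn. Its worst-case convergence factor is the number $\rho_*$ in (11), and a uniform helix attains it. For $\beta<\bar\beta$, the best constant gain is given by (25). We do not claim that the prefactor in (22) is optimal. Matrix gains, time-varying gains and measurement noise are not treated here.

## Appendix A

*Bound on $l-l_k$.* We use the notation of Lemma 3 and put $\gamma=l(2-l)\le1$. Since $0\le\varepsilon<1$, we have $\sin\varepsilon\ge5\varepsilon/6$. Convexity of the tangent gives $\tan(\varepsilon/2)\le\tan(lx/2)\le(l/2)\tan x$. Hence

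$$e^{\Delta_k}=1+\sin\varepsilon\,\big(\tan x-\tan(\varepsilon/2)\big)\ge1+\tfrac5{12}\gamma\sin^2x.$$

Since the logarithm is concave and $\log(17/12)>1/3$, this yields $\Delta_k\ge\frac13\gamma\sin^2x$. Therefore $\varepsilon^2\le l^2\sin^2x\le3l\Delta_k/(2-l)$. By (21),

$$l-l_k\le l\Big(\frac{\varepsilon^2}6+\Delta_k\Big)\le\frac{l(4-l)}{2(2-l)}\Delta_k\le\frac{2l}{2-l}\Delta_k.$$

## Appendix B

*Proof of Theorem 2(i).* The function $d_2$ decreases strictly from $1$ to $0$ on $[0,\pi/N]$, so $\omega_0$ is well defined. By (9), $(1,\omega_0)\in\mathcal H$. Put $t_0=\cos\omega_0$. The cubic of this circle is $(\rho-q)F(\rho)$, where

$$F(\rho)=\rho^2-(1+q)t_0\rho+q=(1+q)(1-t_0)\rho-(1-\rho)(\rho-q).$$

We first locate the larger root $\rho_c$ of $F$, which is the right side of (23).

- If $q<0$, then $F(-q)=q(1+q)(1+t_0)<0$, so $\rho_c>|q|$.
- If $q=0$, then $\rho_c=t_0$. This is positive unless $N=2$ and $\beta=1/2$. In that case all helices in $\mathcal H$ have orthogonal consecutive directions, so $\chi(\rho)=\rho^3$ and (23) holds. We set this case aside.
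- If $q>0$, then $lN\ge11$ and $N\ge12$. We have $F(1-1/N)\le(\pi^2-10)/N^2<0$, so $\rho_c-q>10/N$.

Take $\rho=\rho_c$ in (12). Then $\rho\le\rho_*<1$ and $\psi(t_0)=1$. By (18), it suffices to prove that $\Psi(q,\rho)\le1$.

Put $h_i=\cos(\omega_0(i-T/2))>0$ and $\tilde h_i=\sin(\omega_0(i-T/2))$ for $0\le i\le T$. These vectors are orthogonal, with $\|h\|^2=\Lambda$ and $\|\tilde h\|^2=N\beta$, and $\Gamma(\delta_{t_0})=hh^\top+\tilde h\tilde h^\top$. Let $g=\sum_{i,j}h_ih_jC_{|i-j|}$. Then

$$\int g\,d\mu\le\Lambda\|h\|^2=g(t_0)\qquad\text{for all }\mu\in\mathcal M. \tag{28}$$

The polynomial $g$ has degree $T$ and leading coefficient $2^Th_0h_T>0$. If $\beta<1/2$, the kernel of $\Lambda I_N-\Gamma(\delta_{t_0})$ is spanned by $h$. The factorization in Step 2 of Lemma 1, with $d=1$, places all roots of $g$ in $[-1,1]$. By continuity this also holds for $\beta=1/2$. Moreover,

$$g(\cos\omega)=\Big(\sum_ih_i\cos(\omega(i-T/2))\Big)^2$$

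is positive for $0\le\omega\le\pi/N$. So the largest root $t_1$ of $g$ satisfies $t_1<t_0$. Also $g$ is convex on $[t_1,1]$, and $g'(t_0)>0$.

Put $\tau=\psi'(t_0)/g'(t_0)>0$. In view of (28), it is enough to show that

$$J(t):=\tau\,(g(t)-g(t_0))-\psi(t)+1\ge0\qquad\text{on }[-1,1].$$

For $t<t_1$ we have $J(t)\ge J(t_1)$, because $g\ge0$ and $\psi$ is increasing. It remains to consider $[t_1,1]$. Note that $J(t_0)=J'(t_0)=0$. If $q\le0$, then $J$ is convex on this interval and we are done.

Let $q>0$ and $G=mg$. The function $mJ$ has a double zero at $t_0$ and differs from $\tau G$ by an affine function. So it suffices to show that $G$ is convex on $[t_1,1]$. The polynomial $G''$ has degree $T-1$ and a negative leading coefficient. By Rolle's theorem it has at least $T-2$ roots in $[-1,t_1]$, counted with multiplicity. If $G''(1)>0$, its remaining root exceeds $1$, and $G''>0$ on $(t_1,1]$.

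To check that $G''(1)>0$, let $X$ and $X'$ be independent random variables on $\{0,\dots,T\}$ with probabilities proportional to $h_i$. Let $v$ be their variance. Then $\mathbb E(X-X')^2=2v$ and $\mathbb E(X-X')^4\ge8v^2$. Since $C_n'(1)=n^2$ and $C_n''(1)=n^2(n^2-1)/3$,

$$G''(1)=(\rho-q)^2g''(1)-4\rho q\,g'(1)\ge\frac{2v\,g(1)}3\big[(\rho-q)^2(4v-1)-12\big].$$

We have $\sum_ih_i\ge1/\sin(\pi/2N)\ge2N/\pi$. Adding to $X$ an independent uniform variable on $[-1/2,1/2]$ therefore gives a density bounded by $\pi/(2N)$. Among densities with this bound, the uniform one on an interval of length $2N/\pi$ has the least variance. Hence $v+1/12\ge N^2/(3\pi^2)$, and for $N\ge12$,

$$4v-1\ge0.135N^2-4/3>0.12N^2.$$

Together with $\rho-q>10/N$, this gives $G''(1)>0$. ∎

## Appendix C

*Proof of Theorem 2(ii).* From $1-\cos n\omega\le n^2(1-\cos\omega)$ we obtain

$$1-d_1^2=\frac1{N^2}\sum_{i,j}\big(1-\cos(i-j)\omega\big)\le\frac{(N^2-1)s}{12}, \tag{29}$$

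with asymptotic equality as $\omega\to0$. Hence

$$\kappa\ge\frac{6l(2-l)}{l^2(N^2-1)+12\max\{q,0\}},\qquad\text{with equality if }q\le0. \tag{30}$$

To prove $\rho_*\le e^{-\kappa\beta}$, we may assume that $\rho:=\rho_*>0$, so that $|q|<\rho<1$. Take a helix attaining (11). Choosing $h=(1,\dots,1)^\top$ in (5) gives $\beta\le w(1-d_1^2)$. Since $(\rho+u)/(1+u)$ increases with $u\ge0$,

$$S:=\frac{(1-\rho)(\rho+|q|)}{\rho(1+|q|)}\le\frac{2(1-\rho)}{1+\rho}\le-\log\rho.$$

We show that $S\ge\kappa\beta$.

If $q\ge0$, then

$$\frac{m(\cos\omega)}{(\rho+q)^2}\le\frac{l^2+qs}{(1+q)^2},$$

because both sides are affine in $s$ and the inequality holds at $s=0$ and $s=4$. The equation $\chi(\rho)=0$ reads $(1-\rho)\,m(\cos\omega)=lws\rho(\rho+q)/2$. Combining the two gives

$$S\ge\frac{l(2-l)ws}{2(l^2+qs)}\ge\kappa w(1-d_1^2)\ge\kappa\beta.$$

If $q<0$, then (13) and the concavity of $\psi$ give $\psi(1-ws/2)\ge1$. This rearranges to $(1-\rho)(\rho-q)\ge(1+q)\rho ws/2$. Thus $S\ge(2-l)ws/(2l)$, which is at least $\kappa\beta$ by (29) and (30).

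For optimality, fix $\omega\in(0,\pi)$ and let $w\downarrow0$. By (9), the helix has excitation level

$$1-\lambda_{\max}(W)=w(1-d_1^2)+o(w),$$

which takes all sufficiently small positive values. By (10), its cubic has a real root

$$1-\frac{l(2-l)s}{2(l^2+qs)}\,w+o(w).$$

Taking the infimum over $\omega$ gives $\limsup_{\beta\downarrow0}(-\beta^{-1}\log\rho_*)\le\kappa$.

Finally, write $\alpha^{2N}=1-r$. Then

$$r=\beta\,\frac{2lN-l^2N}{2+l^2N^2-l^2N}\le\frac23\cdot\frac{2lN}{2+l^2N^2}<\frac12.$$

Hence $-\log(1-r)<2r$, and (30) gives

$$-\log\alpha<\frac rN=\frac{\beta l(2-l)}{2+l^2NT}\le\kappa\beta.\qquad∎$$

## References

[1] A. Khosravian, T.-J. Chin, I. Reid, and R. Mahony, "A discrete-time attitude observer on SO(3) for vision and GPS fusion," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2017, pp. 5688–5695. arXiv:1704.00888.

[2] A. Barrau and S. Bonnabel, "Intrinsic filtering on Lie groups with applications to attitude estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 2, pp. 436–449, 2015.

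[3] J. Trumpf, R. Mahony, T. Hamel, and C. Lageman, "Analysis of non-linear attitude observers for time-varying reference measurements," *IEEE Trans. Autom. Control*, vol. 57, no. 11, pp. 2789–2800, 2012.

[4] A. Melis, S. Berkane, R. Mahony, and T. Hamel, "Complementary filtering on SO(3) for attitude estimation with scalar measurements," arXiv:2604.08099, 2026.

[5] S. Berkane and A. Tayebi, "On the design of attitude observers on the special orthogonal group SO(3)," arXiv:1606.06208, 2016.

[6] P. Batista, C. Silvestre, and P. Oliveira, "A GES attitude observer with single vector observations," *Automatica*, vol. 48, no. 2, pp. 388–395, 2012.

[7] B. Yi, L. Wang, and I. R. Manchester, "Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design," arXiv:2206.13058, 2022.

[8] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent linear velocity and vector measurements," arXiv:2109.10872, 2021.

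[9] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[10] D. Sui and M. Deghat, "Integral compensation for discrete-time bearing-only target localization and circumnavigation," arXiv:2611.10762, 2026.

[11] I. Feshchenko, "On the optimal error bound for the first step in the method of cyclic alternating projections," arXiv:1908.00531, 2019.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[13] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[14] J. Makhoul, "On the eigenvectors of symmetric Toeplitz matrices," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, no. 4, pp. 868–872, 1981.

[15] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

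[16] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.
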